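# List Recovery in Almost Linear Time by Recursion and Property (T)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct constant-rate codes that can be list recovered, with errors, in time almost linear in the size of the input. Fix $\alpha,\delta\in(0,1]$, and let $\ell\ge2$ and $1\le s\le\log\ell$ be integers. Our codes have alphabet size $\ell^{O(s)}$, and their rate is bounded below in terms of $\alpha$ and $\delta$ only. Given $n$ lists of $\ell$ symbols, the decoder finds all $O(\ell)$ codewords that agree with $\alpha n$ of the lists in time $n^{1+\delta}\ell^{1+1/s}\,\mathrm{polylog}\,\ell$. The two ends of this tradeoff are:

- (*Quasi-linear time in $\ell$*) Time $n^{1+\delta}\ell\,\mathrm{polylog}\,\ell$ over an alphabet of size $\ell^{O(\log\ell)}$.
- (*Polynomial alphabets*) Time $O((n\ell)^{1+\delta})$ over an alphabet of size $\mathrm{poly}(\ell)$.

The construction is randomized: it samples lookup tables of size $\mathrm{poly}(n\ell)$ once. With probability $0.99$ over the tables, the deterministic decoder is correct on *all* inputs.

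**Keywords and phrases** List-Recoverable Codes, Sub-Linear Time Decoding, Recursion, Kazhdan's Property (T), Compressed Sensing

## 1 Introduction

A code of block length $n$ is *$(\alpha,\ell,L)$-list recoverable* if, for any sets $S_1,\dots,S_n$ of at most $\ell$ symbols each, at most $L$ messages have a codeword $c$ with $c_p\in S_p$ for at least $\alpha n$ positions $p$. The algorithmic task is to find these messages. The case $\alpha=1$ is called *zero-error*.

Ngo, Porat and Rudra [17] showed that this task drives sub-linear time compressed sensing. There $\ell$ is about the sparsity of the signal, while $n$ can be logarithmic in its length. The dependence of the running time on $\ell$ is therefore what matters. Their recursive decoder recovers a list for each half of the message and then tests all pairs, which takes time at least $\ell^2$.

Can list recovery be about as fast as reading the lists? Doron and Wootters [6, Goal 1] asked for constant-rate codes over an alphabet of size $\mathrm{poly}(\ell)$, with $O(n)$-time encoding, $O(n\ell)$-time zero-error list recovery and $L=O(\ell)$. They studied a probabilistic relaxation. The worst-case question is recorded as open in [20].

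Earlier work comes close in three ways.

- The algorithms of [10, 12, 20] are linear or near-linear in $n$, but they treat $\ell$ as a constant.
- One can recover longer and longer prefixes of the message and test a hash of each prefix, as in Cheraghchi and Nakos [4]. Guessing $(\log\ell)/s$ bits per step gives time $\ell^{1+1/s}\mathrm{poly}(n)$ at rate $O(1/s)$. So the rate vanishes as the time becomes near-linear, and a long run of errors stops the search. The Loomis–Whitney codes of [9] have a similar tradeoff between time and rate.
- Gilbert, Li, Porat and Strauss [8] and Larsen, Nelson, Nguyen and Thorup [15] let each symbol point to its neighbors in an expander. This is fast and tolerates errors when most pointers can be followed unambiguously. In worst-case lists, every pointer can have $\ell^{\Omega(1)}$ continuations.

**Our Results.** Our main result is Theorem 4.3. For all constants $\alpha,\delta$ and all $1\le s\le\log\ell$, it gives $(\alpha,\ell,O(\ell))$-list recoverable codes with
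$$\text{rate }\Omega_{\alpha,\delta}(1),\qquad\text{alphabet size }\ell^{O(s)},\qquad\text{decoding time }n^{1+\delta}\ell^{1+1/s}\,\mathrm{polylog}\,\ell .$$
Encoding takes time $n^{1+\delta}\,\mathrm{polylog}\,\ell$. The rate does not depend on $s$. As far as we know, these are the first constant-rate codes with worst-case list recovery in time quasi-linear in $\ell$, even for $\alpha=1$. They also appear to be the first with time $(n\ell)^{1+\delta}$ under a constant fraction of errors.

We do not reach the goal of [6] exactly. We lose a factor $n^\delta\,\mathrm{polylog}\,\ell$, together with either a factor $\ell^\delta$ in the time or a factor $\log\ell$ in the symbol length. The codes use random lookup tables. The constants are large, and one of them comes from a compactness argument.

As an illustration, Corollary 4.4 removes the factor $\log\log_dN$ from the recursive filter for non-negative signals in [17, Corollary 4.2]. It also makes that filter tolerate measurement noise and run in almost linear time. Fast noiseless filters appear in [4], and fast $\ell_1/\ell_1$ recovery of signed signals appears in [8].

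**Our Techniques.** As in [17], we repeatedly merge lists for small blocks into lists for larger blocks, and prune the merged lists with hash values, which we call *tags*. To avoid testing all pairs, we walk from one block to the other along pointers. Two problems arise.

The first is that pointers are ambiguous. We split them into light and heavy ones, in the manner of [2]. Light pointers are cheap to follow. Heavy pointers are few, so a codeword that has many of them agrees with much shorter lists, and we restart from those lists. A restart uses up one layer of short tags and no further copy of the message. This is why the rate is independent of $s$.

The second is that there are $\Theta(\log n)$ levels of merging. At constant rate we cannot give each level its own robust system of pointers. A single bounded-degree graph must connect the blocks to be merged at every level, within small neighborhoods, even after a constant fraction of its vertices is lost.

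We obtain such a graph from a group with property (T). The connection between (T) and percolation clusters is due to Lyons and Schramm [16]; see also [13]. We derive from it a local error-reduction lemma, which we iterate along endomorphisms of the group. Our choice of action is inspired by Kazhdan groups with large center [5].

## 2 Coding and Group Theory Facts

Logarithms are to base 2. Running times count bit operations, with random access to the tables that describe the code. The lemmas of this section are standard, and their proofs are in Appendix A.

▶ **Lemma 2.1.** *If $C_{\rm out}$ is $(\alpha_1,\ell_1,L)$-list recoverable and $C_{\rm in}$ is $(\alpha_2,\ell,\ell_1)$-list recoverable, then their concatenation is $(\alpha_1+\alpha_2,\ell,L)$-list recoverable. It is decoded by decoding every inner block and then the outer code.*

▶ **Lemma 2.2.** *Let $L=\lceil2\ell/\alpha\rceil$, and let $f:\{0,1\}^u\to[q]^n$ be an $L$-wise independent random function. If $\alpha n\log(q/L)\ge2(u+n+c)$ with $c>0$, then $f$ is $(\alpha,\ell,L)$-list recoverable with probability at least $1-2^{-c}$.*

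▶ **Lemma 2.3.** *Fix $\delta>0$. For all $u,K\ge2$ there is a $K$-wise independent random function $\{0,1\}^u\to\{0,1\}^u$ that can be evaluated in time $O(u^{1+\delta}\,\mathrm{polylog}\,K)$ from tables sampled in time $\mathrm{poly}(uK)$.*

▶ **Lemma 2.4.** *Let $f$ be a $2K$-wise independent function with $\tau$-bit values. Let $\mathcal F$ be a family of at most $2^{K\tau/4}$ sets, each of size at most $2^{\tau/4}$. With probability at least $1-2^{-\tau/4}$, every $F\in\mathcal F$ and every set $Q$ satisfy*
$$|\{z\in F: f(z)\in Q\}|\le|Q|+K .$$

Let $R=\mathbb F_2\langle T,U,X\rangle$ be the free associative algebra with unit. Let $\mathrm{EL}_3(R)$ be the group generated by the elementary matrices $e_{ij}(\xi)$, $\xi\in R$, and put
$$\Gamma=R^3\rtimes\mathrm{EL}_3(R).$$
Let $B\subset\Gamma$ consist of the identity, the translations by the three unit vectors, and the $e_{ij}(\xi)$ with $\xi\in\{1,T,U,X\}$. The set $B$ generates $\Gamma$, and each of its elements is its own inverse. Thus $B^\rho$ is the ball of radius $\rho$.

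▶ **Theorem 2.5** ([7, 14]). *The group $\Gamma$ has property (T). That is, there is $\kappa>0$ such that, in every unitary representation of $\Gamma$, every vector $\xi$ lies within distance $\kappa^{-1}\max_{g\in B}\|g\xi-\xi\|$ of an invariant vector.*

More precisely, for every finitely generated unital ring $R$, the group $\mathrm{EL}_3(R)$ has (T) by [7], and the pair $(R^2\rtimes\mathrm{EL}_2(R),R^2)$ has relative (T) by [14]. Since $R^3$ is the sum of two coordinate planes, $(\Gamma,R^3)$ has relative (T). The quotient $\Gamma/R^3$ has (T), and hence so does $\Gamma$ (see [3]).

When $\Gamma$ acts on a finite set $V$, we join $x$ to $gx$ for every $g\in B$. We write $\mu$ for density in $V$, and $P$ for the operator that averages over $B$. By Theorem 2.5, and because $1\in B$, there is an absolute constant $\lambda<1$ that bounds the norm of $P$ on mean-zero functions in every transitive action. Expanding $\langle 1_Z,P^\rho1_Y\rangle=0$ in such an action gives
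$$Z\cap B^\rho Y=\emptyset\quad\Longrightarrow\quad\mu(Y)\mu(Z)\le\lambda^{2\rho}(1-\mu(Y)).\tag{1}$$

## 3 Repair and routing on a tower of expanders

### 3.1 The tower

Fix $h\ge1$. Let $M$ be the $\mathbb F_2$-space with basis $u_0,\dots,u_{h-1},v_0,\dots,v_{h-1}$. With $u_h=0$, define
$$Tu_i=u_{i+1},\qquad Xu_i=v_i,\qquad Tv_i=Xv_i=0 .$$
For any integer $e\ge0$, letting $U$ act as $T^e$ makes $M$ an $R$-module generated by $u_0$. The rule $(t,A)x=Ax+tu_0$ then defines a transitive action $\pi_e$ of $\Gamma$ on $M^3$. The default action is $\pi_0$.

List the basis in the order
$$(z_0,\dots,z_{2h-1})=(v_0,\dots,v_{h-1},u_{h-1},\dots,u_0).$$
The span $M_r$ of $z_0,\dots,z_{r-1}$ is a submodule for every $e$. So every $\pi_e$ descends to
$$V_r=(M/M_r)^3,\qquad 0\le r\le2h .$$
The $n=64^h$ points of $V_0$ will be the positions of the code. A point of $V_r$ is a block of $8^r$ positions, and $V_{2h}$ is a single point.

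The eight points of $V_r$ above one point of $V_{r+1}$ form a *sibling class*. They differ by vectors in $\{0,z_r\}^3$. By the choice of order,
$$z_r=XT^eu_0\quad\text{or}\quad z_r=T^eu_0\qquad\text{for some }e\le r.\tag{2}$$

### 3.2 Local repair

We use an expander code [19] whose erasure decoder works at every level of the tower. Choose $\rho_0\ge1$ with $\lambda^{2\rho_0}\le1/16$, and let $D=|B|^{\rho_0}$. Let $\mathbb F$ be a field of characteristic 2 with $2Dn<|\mathbb F|\le4Dn$.

For each $x\in V_0$ and each of the $D$ words $g$ of length $\rho_0$, put a variable on an arc from $x$ to $gx$. The *content* of $x$ consists of its $D$ outgoing variables, its $D$ incoming variables and one data symbol. Let $[Q_1\,|\,Q_2\,|\,Q_3]$ be a $D\times(2D+1)$ Vandermonde matrix with distinct nodes. At every $x$ we impose
$$\theta\,Q_1\,\mathrm{out}(x)+Q_2\,\mathrm{in}(x)+Q_3\,\mathrm{data}(x)=0 .\tag{3}$$
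As a square system in the arc variables, (3) has a determinant that is a polynomial of degree $Dn$ in $\theta$. Fix $\theta\ne0$ at which it does not vanish. Then every assignment of data extends uniquely to a solution, which we call a *repair word*.

The content of $x\in V_r$ is the tuple of contents of its positions. Suppose that the contents on a set $Y\subseteq V_r$ are known, and that $(P^{\rho_0}1_Y)(x)>1/2$. Then each position in $x$ has at most $D$ unknown entries, and (3) determines them. We add $x$ to $Y$ and repeat. We call this procedure *peeling*, and write $\mathrm{cl}(Y)$ for the final set. The set $\mathrm{cl}(Y)$ is monotone in $Y$. We fix all choices in the procedure, so that it defines a function even on values that do not come from a repair word.

▶ **Lemma 3.1.** *For every $\rho$ and $\eta>0$ there is $a\ge\rho$, independent of $h$ and $r$, with the following property. If $H\subseteq V_r$ has density at least $15/16$, then $B^\rho x\subseteq\mathrm{cl}(H\cap B^ax)$ for all but an $\eta$ fraction of $x\in V_r$.*

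**Proof.** Let $Z_0=V_r\setminus H$ and $Z_{i+1}=\{x\in Z_i:(P^{\rho_0}1_{Z_i})(x)\ge1/2\}$. Then
$$\tfrac14\mu(Z_{i+1})\le\|P^{\rho_0}1_{Z_i}\|^2\le\mu(Z_i)^2+\tfrac1{16}\mu(Z_i)\le\tfrac18\mu(Z_i),$$
so $\mu(Z_i)\le2^{-i}$. By induction, every $y\notin Z_i$ lies in $\mathrm{cl}(H\cap B^{i\rho_0}y)$. Choose $i$ with $|B^\rho|2^{-i}\le\eta$, and let $a=\rho+i\rho_0$. ◀

### 3.3 Routing around lost vertices

We say that $Y$ is *connected within* $Z$ if $Y$ lies in one component of the subgraph induced on $Z$. The next lemma says that after a few vertices are lost, almost every ball can be reconnected by bounded detours, once some further vertices are discarded. The fraction of balls where this fails can be made much smaller than the fraction of lost vertices.

▶ **Lemma 3.2.** *There are constants $C_0\ge1$ and $\beta_0=1/(16C_0)$ such that, for every $a$ and $\eta>0$, some $b\ge a$ has the following property. Let $\Gamma$ act on a finite set $V$, and let $G\subseteq V$ have density $1-\beta$, where $\beta\le\beta_0$. Then there is $H\subseteq G$ of density at least $1-C_0\beta$ such that*
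$$H\cap B^ax\ \text{ is connected within }\ G\cap B^bx\tag{4}$$
*for all but an $\eta\beta$ fraction of $x\in V$.*

**Proof.** *Step 1: a version with fixed error.* Let $\beta_1=1/(12(1+196\kappa^{-2}))$. We claim that for all $a$ and $\eta'>0$ there is $b\ge a$ with the following property. Whenever $\mu(G)\ge1-\beta_1$, some $H\subseteq G$ of density at least $5/6$ satisfies (4) for all but an $\eta'$ fraction of $x$.

Suppose instead that there is a counterexample $(V_b,G_b)$ for every $b$. For $x\in V_b$ let $\omega_x=\{g\in\Gamma:gx\in G_b\}$. Let $\Gamma$ act on the compact space of its subsets by $g\cdot\omega=\omega g^{-1}$, so that $\omega_{gx}=g\cdot\omega_x$. For uniform $x$, the law of $\omega_x$ is invariant. Let $\nu$ be a weak limit of these laws along a sequence $b\to\infty$. Then $\nu$ is invariant and $\nu(1\notin\omega)\le\beta_1$.

Join $g'$ to $gg'$ in $\Gamma$ for every $g\in B$. Right multiplication preserves this graph. The *clusters* of $\omega$ are the components of the subgraph induced on $\omega$, together with the singletons outside $\omega$. The group acts unitarily on the space of square-integrable fields
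$$\omega\longmapsto\xi(\omega)\in\ell^2(\text{clusters of }\omega).$$
Let $\xi(\omega)$ be the basis vector of the cluster of $1$. For $g\in B$, the fields $g\xi$ and $\xi$ agree whenever $1,g\in\omega$. Hence $\|g\xi-\xi\|^2\le4\beta_1$. Theorem 2.5 gives an invariant field $\zeta$ with $\|\zeta-\xi\|^2\le4\beta_1/\kappa^2$.

Call a cluster *distinguished* if its coefficient in $\zeta(\omega)$ exceeds $\frac34\|\zeta(\omega)\|$ in absolute value. At most one cluster is distinguished. If $\|\zeta(\omega)-\xi(\omega)\|<1/7$, then the cluster of $1$ is distinguished. Let $\mathcal H$ be the event that $1\in\omega$ and its cluster is distinguished. By Markov's inequality,
$$\nu(\mathcal H)\ge1-\beta_1-196\beta_1/\kappa^2=11/12 .$$

Since $\zeta$ is invariant, almost surely all $g$ with $g\cdot\omega\in\mathcal H$ lie in one component of $\omega$. So for some $b'$, with probability at least $1-\eta'/3$, the set $\{g\in B^a:g\cdot\omega\in\mathcal H\}$ is connected within $\omega\cap B^{b'}$.

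Now replace $\mathcal H$ by an event $\mathcal H'\subseteq\{1\in\omega\}$ that depends on finitely many coordinates and satisfies
$$\nu(\mathcal H\triangle\mathcal H')<\min\{1/12,\ \eta'/(3|B^a|)\}.$$
Then $\nu(\mathcal H')>5/6$, and the connectivity statement for $\mathcal H'$ fails with probability less than $\eta'$. Both events depend on finitely many coordinates, so the same inequalities hold for all large $b$ in our sequence. For such a $b\ge b'$, the set $H=\{x:\omega_x\in\mathcal H'\}$ contradicts the choice of $(V_b,G_b)$, because $g\mapsto gx$ maps paths to walks.

*Step 2: errors proportional to $\beta$.* Set $C_0=36/\beta_1$ and $\eta'=\min\{1/6,\eta\beta_1/216\}$. The case $\beta=0$ is trivial. Otherwise let $N=\lfloor\beta_1/\beta\rfloor\ge\beta_1/(2\beta)$. Apply Step 1 to $G^N\subseteq V^N$ with the diagonal action. We get a set $H^*\subseteq G^N$, and a set $Z^*$ of density at most $\eta'$ on which (4) fails.

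For $Y\subseteq V^N$ of density $p\le1/6$, put
$$Y_i=\{x\in V:\Pr[\mathbf x\in Y\mid\mathbf x_i=x]\ge1/3\}.$$
The functions $\Pr[Y\mid\mathbf x_i]-p$ are projections of $1_Y$ onto mutually orthogonal subspaces. Therefore $\sum_i\mu(Y_i)\le36p$, and $\mu(Y_i)>108p/N$ for fewer than $N/3$ indices $i$. Apply this to $Y=V^N\setminus H^*$ and to $Z^*$. Some index $i$ then has
$$\mu(Y_i)\le18/N\le C_0\beta\qquad\text{and}\qquad\mu(Z^*_i)\le108\eta'/N\le\eta\beta .$$

Let $H=V\setminus Y_i$, which is a subset of $G$. Suppose that $x\notin Z_i^*$ and $gx,g'x\in H$, with $g,g'\in B^a$. Three events of probability less than $1/3$ cannot cover everything. So some $\mathbf x\notin Z^*$ with $\mathbf x_i=x$ has $g\mathbf x,g'\mathbf x\in H^*$. The path between these two points in $G^N\cap B^b\mathbf x$ projects to a walk from $gx$ to $g'x$ in $G\cap B^bx$. ◀

Siblings can be far apart in the graph. Iterating Lemma 3.2 connects them within a set of size $\mathrm{poly}(r)$.

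▶ **Lemma 3.3.** *For every $a$ and $\eta\in(0,1/2]$ there are sets $W_r\subset\Gamma$, $0\le r<2h$, of size $(r+2)^{O_{a,\eta}(1)}$ with the following property. If $G\subseteq V_r$ has density at least $1-\beta_0$, then there is $H\subseteq G$ of density at least $15/16$ such that all but an $\eta$ fraction of the sibling classes $\Phi$ satisfy*
$$H\cap B^a\Phi\ \text{ is connected within }\ G\cap W_rx\quad\text{for every }x\in\Phi .$$

**Proof.** For $j\in\{0,1\}$, the substitution $U\mapsto T^jU^2$ induces an endomorphism $\psi_j$ of $\Gamma$, and $\pi_e\circ\psi_j=\pi_{2e+j}$. Choose a constant $d$ such that $B^d$ contains $\psi_0(B)$, $\psi_1(B)$, and the translations by all vectors in $\{0,U\}^3$ and $\{0,XU\}^3$.

Take $e\le r$ from (2), and read its $q=O(\log(r+2))$ binary digits from the most significant one. This gives endomorphisms $\varphi_0=\mathrm{id},\varphi_1,\dots,\varphi_q$, where $\varphi_{i+1}=\varphi_i\circ\psi_j$ for the next digit $j$. Each $\pi_0\circ\varphi_i$ is one of our transitive actions, and $\pi_0\circ\varphi_q=\pi_e$. Put $B_i=\varphi_i(B)$. Then $B_{i+1}\subseteq B_i^d$, and by (2) the siblings of $x$ lie in $B_q^dx$.

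Choose $a_1$ with $2C_0\lambda^{2a_1}\le\eta/2$. Let $a'=\max\{a,a_1+d\}$, and take $b$ from Lemma 3.2 for $(a',\eta/2)$.

Set $G_0=G$. For $0\le i\le q$, let $H_i\subseteq G_i$ be given by Lemma 3.2 for the action $\pi_0\circ\varphi_i$. Let $G_{i+1}$ consist of the points $y$ such that

- $H_i$ meets $B_i^{a_1}y$, and
- $H_i\cap B_i^{a'}y$ is connected within $G_i\cap B_i^by$ by $B_i$-steps.

By (1) and Lemma 3.2, $1-\mu(G_{i+1})\le\eta(1-\mu(G_i))$. Put $H_{q+1}=G_{q+1}$ and $H=H_0$. The fraction of sibling classes not contained in $H_1\cap\dots\cap H_{q+1}$ is at most $8C_0\beta_0\sum_{i\ge1}\eta^i\le\eta$. Let $\Phi$ be any other class, and let $x,x'\in\Phi$.

Give each $y\in G_{i+1}$ a representative in $H_i\cap B_i^{a_1}y$, choosing $y$ itself when $y\in H_i$. If $y,y'\in G_{i+1}$ and $y'\in B_i^dy$, then both representatives lie in $H_i\cap B_i^{a'}y$. They are therefore joined by $B_i$-steps inside $G_i\cap B_i^by$.

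Start with the sequence $x,x'$ in $G_{q+1}$. For $i=q,q-1,\dots,0$, replace each consecutive pair by such a path between its representatives. The endpoints remain $x$ and $x'$ as long as $i\ge1$. We end with a walk in $G\cap W_rx$, where
$$W_r=B_0^bB_1^b\cdots B_q^bB_q^d ,$$
between the representatives of $x$ and $x'$ in $H$. Since $x'\in G_1$, its representative is connected to all of $H\cap B^ax'$ within $G\cap B^bx'\subseteq G\cap W_rx$. This holds for every $x'\in\Phi$. Finally, $|W_r|\le|B|^{b(q+1)+d}$. ◀

## 4 Recursive construction with multiple recursion levels

We first allow large symbols and a polynomial dependence on $n$.

▶ **Theorem 4.1.** *There are absolute constants $\gamma,c_0,c_1>0$ such that the following holds for every fixed $\delta\in(0,1]$. Let $n=64^h$, $\ell\ge2$, $1\le s\le\log\ell$ and $w\ge c_0s(\log\ell+\log^2n)$. In time $\mathrm{poly}(n\ell w)$ one can sample a code that encodes $nw$ bits as $n$ symbols of $O(w)$ bits. Encoding takes time $n^{c_1}w^{1+\delta}\,\mathrm{polylog}\,\ell$. With probability at least $1-2^{-w/(16s)}$, on every input with lists of size $\ell$, a deterministic decoder runs in time*
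$$n^{c_1}w^{1+\delta}\ell^{1+1/s}\,\mathrm{polylog}\,\ell$$
*and outputs at most $n^{c_1}s^2\ell$ messages, including all those with agreement at least $1-\gamma$.*

**Proof.** We choose absolute constants in the following order.

1. Let $\gamma=\beta_0/4$, and choose $\rho$ with $\lambda^{2\rho}\le\gamma^2$.
2. Let $\sigma$ be the radius given by Lemma 3.1 for $(\rho+1,\gamma)$.
3. Let $a$ be the radius given by Lemma 3.1 for $(\sigma,\gamma/16)$.
4. Take the sets $W_r$ from Lemma 3.3 for $(a,\gamma/2)$, and let $k=8|B^a|$.

Set $\tau=\lfloor w/s\rfloor$. A *configuration* at level $r$ is a tuple $(y_1,\dots,y_k)\in V_r^k$ all of whose entries lie in $W_rW_r^{-1}y_1$. We think of it as a placement of $k$ pebbles.

**The code.** A codeword has layers $0,1,\dots,2hs$, each consisting of several repair words. For $x\in V_r$, let $c_i(x)$ be the content of $x$ in layers $i$ and above. The data of layer $2hs$ is the message. The other layers are defined in decreasing order.

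Write $i=rs+j$ with $0\le j<s$. For this layer, the *key* at $x\in V_r$ is the restriction of $c_{i+1}$ to $B^\rho x$. The *link* at $x$ is its restriction to $B^{\rho+1}x$. Thus the link at $x$ contains the keys at $x$ and at all its neighbors. The data of layer $i$ in the block $x$ consists of the following $\tau$-bit tags:

- a hash of the link at $x$;
- for each configuration with $y_1=x$, a hash of the tuple of keys at $y_1,\dots,y_k$.

Every tag uses its own independent function from Lemma 2.3, with a sufficiently large independence parameter $\mathrm{poly}(n\ell)$. The tags are spread evenly over the $8^r$ positions of $x$. The symbol at $x\in V_0$ is the restriction of $c_0$ to $B^\sigma x$.

The number of tag bits per position, including rounding to field elements, is at most
$$s\sum_{r<2h}\Big(\frac{(r+2)^{O(1)}\tau}{8^r}+\log|\mathbb F|\Big)=O(s\tau+s\log^2n)=O(w).$$
So symbols have $O(w)$ bits. The encoding time follows from Lemma 2.3, after the inverse of the system (3) has been precomputed.

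**The decoder.** For each $x\in V_r$ the decoder builds a list $\mathcal L_r(x)$ of candidates for the restriction of $c_{rs}$ to $B^\sigma x$. The lists $\mathcal L_0(x)$ are the input. The output messages are read from the single list at level $2h$.

Algorithm 1 performs one level, using a threshold $\Lambda$ chosen below. In stage $j$, the set $A_j(y)$ holds candidates for $c_i(y)$, where $i=rs+j$. Each candidate includes a value for every layer-$i$ tag at $y$. We call these tag values *listed at $y$*.

> **Algorithm 1** From level $r$ to level $r+1$
>
> Let $A_0(y)=\{f(y):f\in\mathcal L_r(y)\}$. For $j=0,\dots,s-1$, with $i=rs+j$, do the following.
>
> 1. *Filter.* For each $x$ and $f\in\mathcal L_r(x)$, let $Y$ be the set of $y\in B^\sigma x$ at which $f(y)$, cut down to layers $\ge i$, lies in $A_j(y)$. If $B^{\rho+1}x\subseteq\mathrm{cl}(Y)$, peel from these values to get a candidate link at $x$. Put it in the set $E_j(x)$ if its tag is listed at $x$.
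> 2. *Split.* A candidate key at $x$ is *heavy* if more than $\Lambda$ links in $E_j(x)$ extend it. It is *light* if between $1$ and $\Lambda$ do. Let $A_{j+1}(y)$ consist of the values at $y$ of all heavy keys at points $x\in B^\rho y$.
> 3. *Walk.* A *state* is a configuration with a light key at each pebble, such that the tag of this tuple of keys is listed at $y_1$. Start from all states in which the pebbles share one point and one key. A *move* extends one pebble's key to a link in $E_j$, moves that pebble to a neighbor, and reads its new key from the link. Find all states reachable by moves through states.
> 4. *Merge.* For each sibling class $\Phi$, consider every reached state whose set $Y$ of pebble locations satisfies $Y\subseteq B^a\Phi$ and $B^\sigma\Phi\subseteq\mathrm{cl}(Y)$. Peel from the values that the keys give at these locations. Add the result on $B^\sigma\Phi$, cut down to layers $\ge(r+1)s$, to $\mathcal L_{r+1}(\Phi)$.

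Here $\Phi$ is identified with a point of $V_{r+1}$. The set $B^\sigma\Phi\subseteq V_r$ is exactly the preimage of the ball of radius $\sigma$ around that point.

**Correctness.** Fix a codeword with agreement at least $1-\gamma$, and call its values *true*. We show by induction that $\mathcal L_r(x)$ contains the true entry for at least a $1-\gamma$ fraction of $x\in V_r$. At level $2h$ this says that the message is found.

Assume the claim at level $r$. Call stage $j$ *live* if $A_j(y)$ contains the true value for at least a $1-\gamma$ fraction of $y$. Stage 0 is live.

Consider a live stage. Call $x$ *present* if $A_j(x)$ contains the true value and $E_j(x)$ contains the true link. A point $x$ is present unless one of three things happens:

- $\mathcal L_r(x)$ misses the true entry;
- $A_j(x)$ misses the true value;
- the true entry fails the closure test in Step 1.

Each happens for at most a $\gamma$ fraction of $x$, the last by the choice of $\sigma$. There are now two cases.

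Suppose that the true key is heavy for at least a $\gamma$ fraction of $x$. By (1) and the choice of $\rho$, all but a $\gamma$ fraction of the points $y$ are within distance $\rho$ of such an $x$. Hence stage $j+1$ is live. We show below that all sets $A_s(y)$ are empty, so this case cannot occur at every stage.

At some live stage, therefore, the set $G$ of present points with a light true key has density at least $1-4\gamma=1-\beta_0$. Every configuration inside $G$, with its true keys, is a state. Moving one of its pebbles along an edge inside $G$ by the true link again gives true keys.

Take $H$ from Lemma 3.3. By that lemma and the choice of $a$, all but a fraction $\gamma/2+8\gamma/16=\gamma$ of the classes $\Phi$ have both of the following properties, where $x\in\Phi$:

- $Y=H\cap B^a\Phi$ is connected within $G\cap W_rx$;
- $B^\sigma\Phi\subseteq\mathrm{cl}(Y)$.

The set $Y$ is non-empty and has at most $k$ points. Every placement of the pebbles in $W_rx$ is a configuration. So the walk can start at one point of $Y$ and move the pebbles, one at a time, until they occupy exactly $Y$ with their true keys. Step 4 then adds the true entry to $\mathcal L_{r+1}(\Phi)$. This completes the induction.

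**List sizes.** For a sufficiently large absolute constant $C$, put
$$K=Cn\ell s,\qquad m^*=(3k^k)^{2h}sK=n^{O(1)}s^2\ell,\qquad\Lambda=2|B^\rho|\,Cns\,(m^*)^{1/s}.$$
Every value $c_i(y)$ has $O(nw)$ bits. We apply Lemma 2.4 in two ways.

*Link tags.* Fix a layer, a point $x$ and an integer $1\le m\le m^*$. There are $2^{O(mnw)}$ ways to choose sets $A_j(y)$ of size at most $m$ for all $y\in B^\sigma x$. For each choice, at most $(m+1)^{|B^\sigma|}\le2^{\tau/4}$ links can be obtained by peeling from values in these sets, provided $c_0$ is large. Lemma 2.4, with parameter $O(mnw/\tau)=O(mns)$, shows that
$$|E_j(x)|\le Cns\max_y|A_j(y)|\qquad\text{whenever }\max_y|A_j(y)|\le m^*.\tag{5}$$

*Configuration tags.* Fix a layer and a configuration. The sets $E_j(y)$ depend only on the input, the hash functions of lower layers, and the link hash functions of this layer. In particular, the decoder treats higher layers as plain data. Condition on these functions. Each of the $2^{O(n\ell w)}$ inputs now determines a set of tuples of light keys. Apply Lemma 2.4, with parameter $K$, to those sets that have size at most $(Cnsm^*)^k\le2^{\tau/4}$. It follows that, whenever all $|E_j(y)|\le Cnsm^*$,
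$$\text{the configuration supports at most }|A_j(y_1)|+K\text{ states}.\tag{6}$$

We have used Lemma 2.4 only $\mathrm{poly}(n\ell)$ times. For large $c_0$, all these conclusions hold with probability at least $1-2^{-\tau/8}\ge1-2^{-w/(16s)}$. Assume that they do.

Let $m_r=\max_x|\mathcal L_r(x)|$, and suppose that $m_r\le m^*$. A point $x$ has at most $|E_j(x)|/\Lambda$ heavy keys. So (5) gives
$$\max_y|A_{j+1}(y)|\le\frac{\max_y|A_j(y)|}{2(m^*)^{1/s}} .$$
Hence every $A_s(y)$ is empty, as promised, and $\sum_j\max_y|A_j(y)|\le2m_r$. Step 4 uses at most $k^k$ configurations for each class. By (6),
$$m_{r+1}\le k^k(2m_r+sK).$$
Since $m_0\le\ell$, induction gives $m_r\le(3k^k)^rsK\le m^*$ at every level.

**Running time.** There are $2hs$ stages in all. Each has $n^{O(1)}$ configurations, and each configuration has at most $m^*+K$ states. A state allows at most $k|B|\Lambda$ moves, and $\Lambda\le(ns)^{O(1)}\ell^{1/s}$. Testing a move takes one hash evaluation and $O(1)$ search-tree operations on strings of $O(nw)$ bits. Steps 1, 2 and 4 process $n^{O(1)}s^{O(1)}\ell$ objects, and peeling one of them costs $n^{O(1)}w$. The stated bound follows from Lemma 2.3 and $s\le\log\ell$. ◀

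**Small agreement and short output lists.** Repeating symbols along an expander, as in [1], and appending a random code gives the following.

▶ **Corollary 4.2.** *There is an absolute constant $c_2\ge1$ such that the following holds for all fixed $\alpha,\delta\in(0,1]$. Let $t,\ell\ge2$, $1\le s\le\log\ell$ and $w=\Omega(s(\log\ell+\log^2t))$. In time $\mathrm{poly}(t\ell w)$ one can sample a code that encodes $tw$ bits as $\Theta(t)$ symbols of $O(w)$ bits, with encoding time $t^{c_2}w^{1+\delta}\,\mathrm{polylog}\,\ell$. With probability at least $1-\alpha/100$, it is $(\alpha,\ell,\lceil2\ell/\alpha\rceil)$-list recoverable in time $t^{c_2}w^{1+\delta}\ell^{1+1/s}\,\mathrm{polylog}\,\ell$.*

**Almost linear time.** Concatenating a constant number of these codes reduces both the dependence on the block length and the alphabet size. This gives our main result.

▶ **Theorem 4.3.** *Fix $\alpha,\delta\in(0,1]$; all implied constants depend only on them. Let $\ell\ge2$, $1\le s\le\log\ell$ and $n_0\ge1$ be integers. In time $\mathrm{poly}(n_0\ell)$ one can sample tables for a code with the following properties.*

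*(i) It encodes $n_0s\lceil\log\ell\rceil$ bits as $n=\Theta(n_0)$ symbols of $O(s\log\ell)$ bits, in time $n^{1+\delta}\,\mathrm{polylog}\,\ell$.*

*(ii) With probability at least $0.99$, it is $(\alpha,\ell,O(\ell))$-list recoverable by a deterministic algorithm that runs in time $n^{1+\delta}\ell^{1+1/s}\,\mathrm{polylog}\,\ell$ on every input.*

**Filtering non-negative signals.** Let $x_{\rm tail}$ denote $x$ with its $d$ largest entries set to zero. The reduction from filtering to list recovery in [17] now gives the following.

▶ **Corollary 4.4.** *Fix $\delta\in(0,1]$. Let $d\ge1$, $0<\epsilon\le1$ and $N\ge\max\{2,d/\epsilon\}$. There is a random binary matrix $\mathbf M$ with $t=O((d/\epsilon)\log N)$ rows that has the following property with probability at least $0.9$. For every $x\in\mathbb R^N_{\ge0}$ and every noise vector $\nu$, one can compute from $\mathbf Mx+\nu$ a set of $O(d/\epsilon)$ indices containing every $i$ with*
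$$x_i>\frac\epsilon d\,\|x_{\rm tail}\|_1+\frac{C_\delta\|\nu\|_1}{\log N}.$$
*The running time is $O(t^{1+\delta})$, counting a comparison of two measurements as one step.*

The last three statements are proved in Appendix B.

## A Missing Proofs from Section 2

### A.1 Proof of Lemma 2.1

If fewer than an $\alpha_1$ fraction of the blocks have agreement at least $\alpha_2$, then the total agreement is less than $\alpha_1+\alpha_2$. ◀

### A.2 Proof of Lemma 2.2

Suppose that $L$ distinct messages each agree with the lists in $\alpha n$ positions, and order these messages. Among their $nL$ symbols, at least $\alpha nL-n\ell\ge\alpha nL/2$ repeat the symbol of an earlier message in the same position. For fixed messages, this has probability at most $2^{nL}(L/q)^{\alpha nL/2}$. A union bound over the $2^{uL}$ choices of messages gives at most $2^{-cL}$. ◀

### A.3 Proof of Lemma 2.3

We follow Siegel's method [18], with the following expander from [11]. Let $E$ be irreducible of degree $u$ over $\mathbb F_q$. Give each polynomial $f$ of degree less than $u$ the $q$ neighbors
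$$\mathcal N(f,y)=\big(y,\ f(y),\ (f^{e}\bmod E)(y),\ \dots,\ (f^{e^{m-1}}\bmod E)(y)\big),\qquad y\in\mathbb F_q .$$
Then every set $Z$ of at most $e^m$ polynomials has at least $(q-(u-1)(e-1)m)|Z|$ neighbors.

Take $e=1+\lceil(u\log K)^{\delta/2}\rceil$, $m=\lceil\log_eK\rceil$, and a power of two $q\in[4uem,8uem)$. The right side has $q^{m+1}=(uK)^{O(1/\delta)}$ vertices. Store an independent uniform element $\mathsf T[v]\in\mathbb F_q$ at each of them. Hash $f$ to the first $u$ bits of
$$\Big(\sum_{y}\mathsf T[\mathcal N(f,y)]\,y^i\Big)_{0\le i<q/2}.$$

A non-empty set $Z$ of at most $K$ inputs has at least $3q|Z|/4$ neighbors. So some $f\in Z$ has at least $q/2$ neighbors shared with no other member of $Z$. Since Vandermonde matrices are invertible, the hash of $f$ is uniform given the hashes of the others. Induction on $|Z|$ gives independence.

Fast polynomial arithmetic computes all neighbors in time $mq\,\mathrm{polylog}\,q$. It computes the displayed sums within the same bound, as they are the first coefficients of the series $\sum_y\mathsf T[\mathcal N(f,y)]/(1-yz)$. ◀

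### A.4 Proof of Lemma 2.4

It suffices to show that $|F|-|f(F)|<K$ for every $F\in\mathcal F$. If this fails, there is a forest of $K$ edges on $F$ along each of which $f$ is constant. A fixed forest has at most $2K$ non-isolated vertices, so this has probability $2^{-K\tau}$. There are at most $|\mathcal F|\,(2^{\tau/4})^{2K}\le2^{3K\tau/4}$ forests to consider. ◀

## B Missing Proofs from Section 4

### B.1 Proof of Corollary 4.2

Round $t$ up to a power $n$ of 64, and increase $w$ by a sufficiently large constant factor. Choose $\rho'$ with $\lambda^{2\rho'}\le\alpha\gamma$. Start with the code of Theorem 4.1 for lists of size $|B^{\rho'}|\ell$. The new symbol at $x$ consists of the old symbols on $B^{\rho'}x$, followed by the symbol at $x$ of a code from Lemma 2.2 applied to the whole message. The latter needs $O(w)$ bits per symbol, and we evaluate it by Lemma 2.3.

To decode, collect for each old position all values that the new lists propose for it. By (1), agreement $\alpha$ with the new lists implies agreement $1-\gamma$ with the collected lists. Run the decoder of Theorem 4.1, re-encode its outputs, and keep those with agreement at least $\alpha$. Lemma 2.2 bounds their number. The parameter $\alpha$ affects only constant factors, so the exponent $c_2$ is absolute. ◀

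### B.2 Proof of Theorem 4.3

Put
$$w_0=s\lceil\log\ell\rceil,\qquad t_0=\lceil n_0^{\delta/c_2}\rceil,\qquad J=\lceil2c_2/\delta\rceil+3,\qquad\alpha'=\alpha/J .$$
If $n_0$ is bounded by a constant, a single symbol holding the message suffices. So assume that $n_0$ is large.

Start with the message as one symbol. A *round with target $w'$* does nothing if the current symbol length $w$ is at most $w'$. Otherwise it encodes every symbol by Corollary 4.2, with parameters $t=\lceil w/w'\rceil$ and $w'$. The new symbols have $\Theta(w')$ bits, and the total length grows by a constant factor. Round number $j$ uses agreement $\alpha'$ and input list size $\lceil3/\alpha'\rceil^{J-j}\ell=O(\ell)$. Thus the output lists of each round fit the input lists of the previous one.

We perform the following rounds, rounding all targets up to integers.

1. While $w/t_0>w_0\log^2n_0$, use target $w/t_0$. Each such round shrinks the symbols by a factor of at least $\sqrt{t_0}$, so there are at most $2c_2/\delta$ of them.
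2. Use target $w_0\log^2n_0$.
3. Use target $w_0+s(3\log\log n_0)^2$. Here $t\le\log^3n_0$.
4. If $\log\ell\ge(\log\log n_0)^2$, the symbols already have $\Theta(w_0)$ bits. Otherwise they have $(\log\log n_0)^{O(1)}$ bits. In that case, cut each symbol into pieces of $w_0$ bits. Append to the pieces a fully random encoding of the symbol from Lemma 2.2, with $O(w_0)$ bits per piece. Decode this round by exhaustive search, in time $n_0^{o(1)}$ per block.

The hypothesis of Corollary 4.2 holds in the first three kinds of round. There are at most $J$ rounds, so the final length is $\Theta(n_0w_0)$ bits, in symbols of $\Theta(w_0)$ bits. All rounds succeed with probability at least $0.99$. Lemma 2.1 then gives $(\alpha,\ell,O(\ell))$-list recovery.

A round that starts from symbols of $w$ bits has $O(n_0w_0/w)$ blocks and $t\le t_0$. Decoding it takes time
$$O(n_0w_0/w)\cdot t_0^{c_2}w^{1+\delta}\ell^{1+1/s}\,\mathrm{polylog}\,\ell\ \le\ n_0^{1+2\delta}\ell^{1+1/s}\,\mathrm{polylog}\,\ell .$$
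Encoding obeys the same bound without the factor $\ell^{1+1/s}$. Replacing $\delta$ by $\delta/2$ completes the proof. ◀

### B.3 Proof of Corollary 4.4

Let $\ell=\lceil2d/\epsilon\rceil$. Encode $[N]$ by Theorem 4.3, with agreement $1/2$, list size $4\ell$ and $s=\min\{\lceil1/\delta\rceil,\lfloor\log4\ell\rfloor\}$. Cut each symbol into $J=O(1)$ pieces of at most $\lceil\delta\log\ell\rceil$ bits. Encode each of the $J$ resulting prefixes by a $(1/2,\ell,4\ell)$-list recoverable code from Lemma 2.2. These codes can have alphabet size $O(\ell)$ and a common length $\Theta(\log\ell)$.

This inner code tolerates a $1/(2J)$ fraction of errors. We decode it prefix by prefix, trying $O(\ell^\delta)$ extensions of each of at most $4\ell$ survivors. The concatenated code has length $n'=\Theta(\log N)$ and alphabet size $O(\ell)$. By Markov's inequality it tolerates a $1/(4J)$ fraction of errors. Its output lists have size $O(\ell)$, and its decoding time is $(\ell\log N)^{1+O(\delta)}$.

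The matrix $\mathbf M$ has one row for each pair of a position and a symbol. This row sums the coordinates whose codewords have that symbol at that position. At each position, we list the $\ell$ symbols with the largest measurements.

Put $\eta=4J\|\nu\|_1/n'$ and $\theta=(\epsilon/d)(\|x_{\rm tail}\|_1+\eta)$. At all but a $1/(4J)$ fraction of the positions, the total noise is at most $\eta$. At such a position, at most $d+d/\epsilon\le\ell$ measurements exceed $\theta$, so all of them are listed. Since $x\ge0$, they include the symbol of every $i$ with $x_i>\theta+\eta$. List recovery therefore finds every $i$ with $x_i>(\epsilon/d)\|x_{\rm tail}\|_1+2\eta$. Rescaling $\delta$ gives the stated running time. ◀
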